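# A Counterexample to the Extended Maximal Property in Conic Quadratic Programming, and Short Proofs of Corrected Versions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Jin, Fang, Lu and Xing (Pac. J. Optim. 10 (2014), Theorem 3.2) concerns a KKT solution of a conic quadratically constrained quadratic programming problem that satisfies the copositiveness condition and Robinson's condition. It asserts that maximizing any interior weight vector over the optimal set of a conic dual yields a Lagrangian vector. We show by an example in one variable that this is false, so it has no proof at full strength. Under the same hypotheses, we prove the conclusion in a few lines for every interior weight in the range of the linearized constraint map. One separation argument extends it to every interior weight whose maximum over the Lagrangian vectors is attained at a copositive one. This restriction is sharp in terms of first order data, provided that one inactive constraint may be added.

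**Key words:** *conic quadratically constrained quadratic programming; KKT condition; copositiveness condition; maximal property; counterexample*

**Mathematics Subject Classification:** *90C20, 90C26, 90C46*

## 1 Introduction

Let $\mathcal K\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior, and let $\mathcal K^*$ be its dual cone. For polynomials $f,g_1,\dots,g_m$ on $\mathbb R^n$ of degree at most two, we study the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)=[g_1(x),\dots,g_m(x)]^T\in\mathcal K.\qquad\text{(CQCQP)}$$

Sturm and Zhang [8] reformulated quadratic problems over cones of nonnegative quadratic functions. For ordinary inequality constraints, Lu et al. [5] showed that a Lagrangian vector satisfying their global optimality condition is the largest optimal solution of the resulting dual, when the linear independence constraint qualification (LICQ) holds. Jin, Fang, Lu and Xing [4] carried this approach over to CQCQP. Their main result, the *extended maximal property* [4, Theorem 3.2], replaces LICQ by Robinson's condition. Its proof uses the calculus of tangent cones from Bonnans and Shapiro [1] and a formula for the dual of an intersection of cones.

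**That theorem is false as stated.** Its proof assumes that every Lagrangian vector at the optimal point is feasible for the dual, and Example 3.1 shows that both this step and the conclusion can fail. We know of no earlier correction. We therefore give short proofs of corrected versions, all under the original hypotheses on the KKT solution $(x^*,\lambda^*)$.

- Theorem 3.3 proves the conclusion for interior weights of the form $h=g(x^*)+\nabla g(x^*)d$. Robinson's condition says exactly that such weights exist. The proof needs no tangent cone, separation theorem or multiplier rule, and it yields the LICQ results of [4] at full strength.
- Theorem 3.6 proves the conclusion for every interior weight $h$ such that $\lambda^*$ maximizes $h^T\lambda$ over the Lagrangian vectors at $x^*$.
- Theorem 3.8 shows that whenever this condition fails, there is a counterexample with the same first order data and one extra inactive constraint.

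Several ingredients come from earlier work. The observation that $x^*$ minimizes the Lagrangian of every dual optimal solution over the feasible domain is in [4], as is the statement of Lemma 3.5. Our proofs of Lemmas 3.2 and 3.5 follow the classical proof of the Kuhn–Tucker theorem for cone constraints, as in Luenberger [6, Section 9.4]. Haeser and Santos [3] recently gave an elementary proof of the conic multiplier rule by penalization. Pairing multipliers with a strictly feasible direction is the standard way of bounding them; see Gauvin [2]. The only outside result we use is the separation theorem stated before Lemma 3.5.

Section 2 sets out the definitions and the claim of [4]. Section 3 contains the counterexample and the corrected theorems. Section 4 treats the consequences for computation, and Section 5 concludes.

## 2 KKT Conditions and the Conic Dual

Write $\mathcal F=\{x\mid g(x)\in\mathcal K\}$ and $L(x,\lambda)=f(x)-\lambda^Tg(x)$. For $x^*\in\mathcal F$, put $g^*=g(x^*)$ and $J=\nabla g(x^*)\in\mathbb R^{m\times n}$. The set of Lagrangian vectors at $x^*$ is

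$$\Lambda=\{\lambda\in\mathcal K^*\mid \lambda^Tg^*=0,\ J^T\lambda=\nabla f(x^*)\},$$

and $(x^*,\lambda)$ is a *KKT solution* when $\lambda\in\Lambda$. Since $\mathcal K$ has interior points, *Robinson's condition* at $x^*$ amounts to the nonemptiness of the open set

$$U=\{d\in\mathbb R^n\mid g^*+Jd\in\operatorname{int}\mathcal K\}.$$

If $\mathcal K$ contains the closed ball of radius $r>0$ about $h$, then

$$h^T\mu\ge r\|\mu\|\qquad\text{for all }\mu\in\mathcal K^*.\tag{2.1}$$

In [4], the dual problem is written with the cone $\mathcal D_{n+1}$ of coefficient matrices of quadratic functions that are nonnegative on $\mathcal F$. In terms of functions, it reads

$$\max\ \sigma\quad\text{s.t.}\quad \lambda\in\mathcal K^*,\quad L(x,\lambda)\ge\sigma\ \ \forall x\in\mathcal F.\qquad\text{(COD1)}$$

Let $\sigma^*$ be its optimal value. For a weight $h\in\operatorname{int}\mathcal K$, the auxiliary problem is

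$$\max\ h^T\lambda\quad\text{s.t.}\quad\lambda\in\Omega:=\{\lambda\in\mathcal K^*\mid L(x,\lambda)\ge\sigma^*\ \ \forall x\in\mathcal F\}.\qquad\text{(COD2)}$$

A KKT solution $(x^*,\lambda^*)$ satisfies the *copositiveness condition* if $L(x,\lambda^*)\ge f(x^*)$ on $\mathcal F$. The following lemma is [4, Theorem 2.5].

**Lemma 2.1.** *If a KKT solution $(x^*,\lambda^*)$ satisfies the copositiveness condition, then $x^*$ is globally optimal, $\sigma^*=f(x^*)$ and $\lambda^*\in\Omega$.*

*Proof.* Every feasible pair $(\sigma,\lambda)$ of COD1 satisfies $\sigma\le L(x,\lambda)\le f(x)$ on $\mathcal F$, and the pair $(f(x^*),\lambda^*)$ is feasible. □

We refer to the hypotheses of [4, Theorem 3.2] as follows.

**(A)** *The pair $(x^*,\lambda^*)$ is a KKT solution satisfying the copositiveness condition, and Robinson's condition holds at $x^*$.*

That theorem claims that, under (A), for every $h\in\operatorname{int}\mathcal K$, every optimal solution of COD2 belongs to $\Lambda$.

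## 3 Recovering a Lagrangian Vector

We begin by disproving this claim.

**Example 3.1.** Let $n=1$, $\mathcal K=\mathbb R^3_+$, and

$$f(x)=x+x^2,\qquad g(x)=(x,\ x+3x^2,\ 1-x)^T.$$

Then $\mathcal F=[0,1]$, the unique minimizer is $x^*=0$, and

$$\Lambda=\{\lambda\ge0\mid\lambda_1+\lambda_2=1,\ \lambda_3=0\}.$$

For $\lambda^*=(1,0,0)^T$ we have $L(x,\lambda^*)=x^2\ge0$. For $d=\frac12$ we have $g^*+Jd=(\frac12,\frac12,\frac12)^T$. Thus (A) holds and $\sigma^*=0$.

If $\lambda\in\Omega$, then $L(0,\lambda)=-\lambda_3\ge0$ forces $\lambda_3=0$. In that case

$$L(x,\lambda)=x\,\big[(1-\lambda_1-\lambda_2)+(1-3\lambda_2)x\big].$$

This is nonnegative on $[0,1]$ exactly when the affine factor in brackets is nonnegative at $0$ and at $1$. Therefore

$$\Omega=\{\lambda\ge0\mid\lambda_1+\lambda_2\le1,\ \lambda_1+4\lambda_2\le2,\ \lambda_3=0\}.$$

Take $h=(1,5,1)^T$. On $\Omega$,

$$h^T\lambda=\tfrac54(\lambda_1+4\lambda_2)-\tfrac14\lambda_1\le\tfrac52,$$

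with equality only at $\tilde\lambda=(0,\frac12,0)^T$. So COD2 has the unique optimal solution $\tilde\lambda$, and **$\tilde\lambda\notin\Lambda$**.

Nor is $\tilde\lambda$ a Lagrangian vector at another point. The only stationary point of $L(x,\tilde\lambda)=\frac12x(1-x)$ is $x=\frac12$, where complementarity fails.

The proof in [4] finds a vector of $\Lambda$ that dominates a given vector of $\Omega$ in the order of $\mathcal K^*$, and then treats it as feasible for COD2. In the example, the vectors of $\Lambda$ dominating $\tilde\lambda$ have $\lambda_2\ge\frac12$. Their Lagrangians $(1-3\lambda_2)x^2$ are negative on $(0,1]$, so none of them is feasible.

Our positive results rest on one elementary lemma.

**Lemma 3.2.** *Assume (A). Let $\lambda\in\Omega$ and $p=\nabla_xL(x^*,\lambda)$. Then $\lambda^Tg^*=0$. Moreover, for every $d\in U$, we have $x^*+td\in\mathcal F$ for all small $t>0$, and $p^Td\ge0$.*

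*Proof.* From $f(x^*)\le L(x^*,\lambda)=f(x^*)-\lambda^Tg^*\le f(x^*)$ we get $\lambda^Tg^*=0$, and $x^*$ minimizes $L(\cdot,\lambda)$ on $\mathcal F$. For $d\in U$ and small $t>0$,

$$g(x^*+td)=(1-t)g^*+t\big(g^*+Jd+O(t)\big)\in\mathcal K.$$

Hence $L(x^*+td,\lambda)\ge L(x^*,\lambda)$. Divide the difference by $t$ and let $t\downarrow0$. □

**Theorem 3.3** (Extended maximal property for linearized weights)**.** *Assume (A), and let $h=g^*+Jd$ with $d\in U$. Then the set of optimal solutions of COD2 is $\Omega\cap\Lambda$, which contains $\lambda^*$.*

*Proof.* Let $\lambda\in\Omega$ and $p=\nabla_xL(x^*,\lambda)=J^T(\lambda^*-\lambda)$. By Lemma 3.2,

$$h^T(\lambda^*-\lambda)=(\lambda^*-\lambda)^T(g^*+Jd)=p^Td\ge0.\tag{3.1}$$

So $\lambda^*$ is optimal, and $\lambda$ is optimal exactly when $p^Td=0$. A linear function that is nonnegative on the open set $U$ vanishes at a point of $U$ only if it is identically zero. Thus $\lambda$ is optimal exactly when $p=0$, that is, when $\lambda\in\Lambda$. □

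By (2.1) and (3.1), the closed set $\Omega$ is bounded. Hence, under (A), COD2 has an optimal solution for every weight. We also recover Lemma 3.3 and Corollary 3.4 of [4].

**Corollary 3.4** (Maximal property)**.** *Assume (A), and suppose that the rows of $J$ are linearly independent. Then $\lambda^*-\lambda\in\mathcal K^*$ for all $\lambda\in\Omega$. For every $h\in\operatorname{int}\mathcal K$, the vector $\lambda^*$ is the unique optimal solution of COD2.*

*Proof.* Since $J$ is onto, every $h\in\operatorname{int}\mathcal K$ has the form $g^*+Jd$ with $d\in U$. So (3.1) holds for all such $h$, which gives $\lambda^*-\lambda\in\mathcal K^*$. Uniqueness follows from (2.1). □

To reach other weights, we use the following separation theorem [7, Theorem 11.2]. *If a nonempty affine set does not meet a nonempty open convex set, then some hyperplane contains the affine set and has the convex set strictly on one side.*

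**Lemma 3.5.** *Assume (A). For every $\lambda\in\Omega$ there is $\mu\in\mathcal K^*$ with $\lambda+\mu\in\Lambda$.*

*Proof.* Let $p=\nabla_xL(x^*,\lambda)$. By Lemma 3.2, the affine set $\{(-p^Td,\ g^*+Jd)\mid d\in\mathbb R^n\}$ misses the open convex cone $(0,\infty)\times\operatorname{int}\mathcal K$. So there are $\alpha,\beta\in\mathbb R$ and $\mu\in\mathbb R^m$ with

$$-\alpha p^Td+\mu^T(g^*+Jd)=\beta<\alpha t+\mu^Tk\qquad(d\in\mathbb R^n,\ t>0,\ k\in\operatorname{int}\mathcal K).$$

The inequality gives $\alpha\ge0$, $\mu\in\mathcal K^*$ and $\beta\le0$. The equality gives $J^T\mu=\alpha p$ and $\mu^Tg^*=\beta$. As $g^*\in\mathcal K$, it follows that $\mu^Tg^*=0$.

If $\alpha=0$, then taking $d\in U$ and $k=g^*+Jd$ gives $\beta<\beta$. We may therefore scale so that $\alpha=1$. Then $J^T(\lambda+\mu)=\nabla f(x^*)$ and $(\lambda+\mu)^Tg^*=0$. □

**Theorem 3.6** (Corrected extended maximal property)**.** *Assume (A), and let $h\in\operatorname{int}\mathcal K$ satisfy*

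$$h^T\nu\le h^T\lambda^*\qquad\text{for all }\nu\in\Lambda.\tag{3.2}$$

*Then $\lambda^*$ is optimal for COD2, and every optimal solution of COD2 belongs to $\Lambda$.*

*Proof.* For $\lambda\in\Omega$ and $\mu$ as in Lemma 3.5,

$$h^T\lambda\le h^T(\lambda+\mu)\le h^T\lambda^*.$$

So $\lambda^*$ is optimal. If $\lambda$ is optimal too, then $h^T\mu=0$. By (2.1), $\mu=0$, and so $\lambda\in\Lambda$. □

The weights of Theorem 3.3 satisfy (3.2), because

$$(g^*+Jd)^T\nu=\nabla f(x^*)^Td\qquad\text{for all }\nu\in\Lambda,\ d\in\mathbb R^n.\tag{3.3}$$

The original conclusion also holds if the unjustified step in [4] is made a hypothesis.

**Corollary 3.7.** *Assume (A) and $\Lambda\subset\Omega$, as is the case when the Lagrangian vector is unique. Then, for every $h\in\operatorname{int}\mathcal K$, every optimal solution of COD2 belongs to $\Lambda$.*

*Proof.* By (2.1) and (3.3) with $d\in U$, the closed set $\Lambda$ is bounded. A maximizer of $h^T\nu$ over $\Lambda$ lies in $\Omega$, so it can serve as $\lambda^*$ in Theorem 3.6. □

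The next theorem shows that (3.2) is sharp.

**Theorem 3.8** (Sharpness)**.** *Assume (A), and let $h\in\operatorname{int}\mathcal K$ violate (3.2). Then there is a CQCQP problem with objective $\hat f$ and constraint $(\hat g,\hat g_{m+1})\in\mathcal K\times\mathbb R_+$ such that:*

1. *$\hat f$ and $\hat g$ have the same values and first derivatives at $x^*$ as $f$ and $g$, and $\hat g_{m+1}(x^*)>0$;*
2. *the pair $(x^*,(\lambda^*,0))$ satisfies (A);*
3. *no optimal solution of COD2 with weight $(h,1)$ is a Lagrangian vector at $x^*$.*

*Proof.* We may assume that $x^*=0$ and $f(0)=0$. Put $s=s(x)=\nabla f(0)^Tx$. Choose $\nu\in\Lambda$ and $\theta\in(0,1)$ with

$$\delta:=\theta h^T\nu-h^T\lambda^*>0,$$

and then $\varepsilon>0$ with $\varepsilon h^T\lambda^*<1$ and $\varepsilon\delta\le1-\theta$. Define

$$\hat g(x)=g^*+Jx+s^2h,\qquad \hat g_{m+1}(x)=\varepsilon^2-s^2,\qquad \hat f(x)=(\lambda^*)^T\hat g(x).$$

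By (3.3), $\hat f=s(1+s\,h^T\lambda^*)$, and item 1 follows. The Lagrangian $\hat L$ of the new problem vanishes identically at $(\lambda^*,0)$, and each $d\in U$ still verifies Robinson's condition. This proves item 2, and the dual optimal value is $0$.

At feasible points, $\hat f\ge0$ and $|s|\le\varepsilon$, so $0\le s\le\varepsilon$. Hence, at these points,

$$\hat L(x,(\theta\nu,0))=s(1-\theta-\delta s)\ge0.$$

Thus $(\theta\nu,0)$ is feasible for COD2, with value $h^T\lambda^*+\delta$.

The Lagrangian vectors of the new problem at $0$ are the vectors $(\lambda,0)$ with $\lambda\in\Lambda$. For these,

$$\hat L(x,(\lambda,0))=s^2\,h^T(\lambda^*-\lambda).$$

Fix $d\in U$. Since $\nu\ne0$, (2.1) and (3.3) give $s(d)>0$. By Lemma 3.2, the point $td$ is feasible for small $t>0$. So a Lagrangian vector that is feasible for COD2 has value at most $h^T\lambda^*$, and it cannot be optimal. □

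## 4 Consequences for the Computation Scheme and an Example

Algorithm 4.1 of [4] replaces $\mathcal D_{n+1}$ by a computable subcone $\mathcal C_{n+1}$, which turns COD1 and COD2 into problems COD1′ and COD2′. It solves these and computes a candidate point from the resulting Lagrangian. The point is accepted only if it is feasible and its value equals the dual bound.

Every feasible $\sigma$ of COD1′ is a lower bound for $f$ on $\mathcal F$. Hence the answers of the algorithm are correct, as stated in [4, Theorem 4.2]. However, it may fail to find $x^*$ under (A). In Example 3.1, with $\mathcal C_2=\mathcal D_2$ and $h=(1,5,1)^T$, it computes and rejects $x=\frac12$. The corrected theorem gives the following guarantee.

**Corollary 4.1.** *Assume (A), let $h\in\operatorname{int}\mathcal K$ satisfy (3.2), and suppose that the coefficient matrix of $L(\cdot,\lambda^*)-f(x^*)$ lies in $\mathcal C_{n+1}$. Then every optimal solution $\tilde\lambda$ of COD2′ belongs to $\Lambda$. If $L(\cdot,\tilde\lambda)$ has a nonsingular Hessian, then $x^*$ is its unique stationary point.*

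*Proof.* The optimal value of COD1′ is $f(x^*)$, so the feasible set of COD2′ is a subset of $\Omega$ containing $\lambda^*$. By Theorem 3.6, $\tilde\lambda$ is optimal for COD2 and lies in $\Lambda$. A quadratic function with a nonsingular Hessian has exactly one stationary point. □

Condition (3.2) involves $x^*$. The next example shows that no single weight need work for all points satisfying (A).

**Example 4.2.** Let $\mathcal K=\mathbb R^4_+$ and

$$f(x,y)=y(3+y)+1-x^2,\qquad g(x,y)=\big(y(2+x+y),\ y(2-x+y),\ 1-x^2,\ y+\tfrac12\big)^T.$$

Then $\mathcal F=[-1,1]\times[0,\infty)$, and the minimizers are $(\pm1,0)$, with value $0$. Robinson's condition holds at these points with $d=(\mp1,1)^T$. Their sets of Lagrangian vectors are

$$\Lambda_+=\{(\lambda_1,\lambda_2,1,0)\ge0\mid3\lambda_1+\lambda_2=3\},\qquad\Lambda_-=\{(\lambda_1,\lambda_2,1,0)\ge0\mid\lambda_1+3\lambda_2=3\}.$$

The vectors $(1,0,1,0)\in\Lambda_+$ and $(0,1,1,0)\in\Lambda_-$ have Lagrangians $y(1-x)$ and $y(1+x)$, both nonnegative on $\mathcal F$. So (A) holds at both minimizers.

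The only vector in $\Lambda_+\cap\Lambda_-$ is $(\frac34,\frac34,1,0)$. Its Lagrangian is $-y^2/2$, so it is not in $\Omega$. For every weight, the claim of [4, Theorem 3.2] therefore fails at one or both of the minimizers.

## 5 Conclusion

Copositiveness and Robinson's condition do not imply the extended maximal property for every interior weight. They do imply it for the interior weights $g(x^*)+\nabla g(x^*)d$, by the identity (3.1), and this already covers all interior weights when $\nabla g(x^*)$ has full row rank. More generally, they imply it under condition (3.2), which is sharp in the sense of Theorem 3.8. We do not know an efficient way to choose, without knowing a minimizer, a weight that works for at least one minimizer.
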